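# Inverses of Copositive Matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $A$ be a nonsingular real symmetric $n\times n$ matrix with $m$ negative eigenvalues. It is shown that $A$ is copositive exactly when the part of the standard simplex where the quadratic form of $A^{-1}$ is nonpositive has the homotopy type of the $(m-1)$-sphere. A copositive $A$ has a copositive inverse exactly when its zeros in the simplex form an $(m-1)$-sphere. This requires $n\geqslant 2m$, and all such matrices with $n\leqslant 2m+1$ are listed. The proofs rest on an Alexander duality between $A$ and $A^{-1}$.

## 1. INTRODUCTION

Väliaho [14, Theorems 3.4, 3.5, 5.5] showed that the inverse of a nonsingular copositive matrix has no nonpositive column, and he found further restrictions in the strictly copositive case. These conditions are only necessary. We ask what exactly the copositivity of $A$ says about $A^{-1}$, and when $A^{-1}$ is copositive too. The strongest earlier answer known to us is a theorem of Han and Mangasarian [4], by which a *strictly* copositive matrix with a copositive inverse is positive definite. Without strictness there are indefinite examples, such as the Horn matrix, whose inverse is nonnegative; cf. [8]. We have not found a characterization of these in the literature.

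Both questions have topological answers, governed by the number $m$ of negative eigenvalues. In Section 3 we prove that the part of the simplex where the form of $A$ is negative is Alexander dual, in the $(m-1)$-sphere, to the part where the form of $A^{-1}$ is nonpositive. For the orthant, the theorem of Han and Mangasarian is the case where both parts are empty. In Section 4 we derive the two criteria of the abstract, show that $n\geqslant 2m$ if $A$ and $A^{-1}$ are copositive, and list the cases $n=2m$ and $n=2m+1$. In Section 5 we characterize the Horn matrix and determine, up to homeomorphism, all zero sets of nonsingular copositive matrices with a given $m$. We also show that it is co-NP-complete to decide whether a copositive matrix has a copositive inverse, already for $m=2$.

## 2. PRELIMINARIES

All matrices are real, and inequalities between them hold entry by entry. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{IJ}$. We write $e_i$ for the $i$th coordinate vector, $\mathbb R^I$ for the span of the $e_i$ with $i\in I$, and $\mathbb R^I_+$ for its nonnegative orthant. The standard simplex is $\Delta=\{x\geqslant0\mid \sum x_i=1\}$. The Euclidean and spectral norms are denoted $\|\cdot\|$, and $t^\pm=\max(\pm t,0)$. A *cone* is always convex and polyhedral. Nonnegative definite is shortened to nnd. The matrix

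$$Q_k=\begin{bmatrix}0&\mathrm{Id}\\ \mathrm{Id}&0\end{bmatrix}$$

has order $2k$, and $Q_0$ is vacuous.

A symmetric $A$ is *copositive* (*strictly copositive*) if $x^TAx\geqslant0$ $(>0)$ on $\Delta$. A *zero* of a copositive $A$ is a vector $x\geqslant0$ with $x^TAx=0$. By [14, Theorem 3.2],

$$Ax\geqslant 0\quad\text{for every zero }x. \tag{2.1}$$

In particular, column $i$ is nonnegative if $a_{ii}=0$. If $Ax=0$ for every zero, $A$ is *copositive-plus*. Two symmetric matrices are *equivalent* if they differ by a principal permutation and a scaling $A\mapsto DAD$ with a positive diagonal $D$. Equivalence preserves these classes, and equivalent nonsingular matrices have equivalent inverses.

The inertia $\operatorname{In}A$ lists the numbers of positive, negative, and zero eigenvalues. If the block $A_{11}$ is nonsingular, Haynsworth's formula [6] reads

$$\operatorname{In}A=\operatorname{In}A_{11}+\operatorname{In}(A_{22}-A_{21}A_{11}^{-1}A_{12}). \tag{2.2}$$

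The unit sphere of $\mathbb R^m$ is $S^{m-1}$, so that $S^{-1}=\varnothing$. It is not homeomorphic to any of its proper subsets. The sign $\simeq$ means homotopy equivalence. Homology and cohomology are reduced, with integer coefficients; in degree $-1$ they are nonzero just for the empty space. A compact semialgebraic set $W\subset S^{m-1}$ is triangulable, so Alexander duality [5, Section 3.3] gives

$$\tilde H_k(S^{m-1}\setminus W)\cong\tilde H^{m-2-k}(W)\quad\text{for all }k. \tag{2.3}$$

With our conventions this includes $W=\varnothing$ and $W=S^{m-1}$.

A *fan* in $\mathbb R^m$ is a finite family of pointed cones, closed under taking faces, any two of which meet in a common face. Its $m$-dimensional members are *cells*, and the $(m-1)$-dimensional faces of cells are *walls*. A fan covers $\mathbb R^m$ if and only if it has a cell and every wall lies in exactly two cells. In that case the cells alone cover $\mathbb R^m$, and any two cells are joined by a chain of cells in which neighbors share a wall. These standard facts are seen by following segments that avoid all members of dimension less than $m-1$.

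## 3. BASIC THEORY

On $\mathbb R^p\times\mathbb R^m$ we use the nondegenerate bilinear form

$$[(z,w),(\zeta,\eta)]=z^T\zeta-w^T\eta .$$

DEFINITION 3.1. For a cone $K\subset\mathbb R^p\times\mathbb R^m$, let

$$\begin{aligned}
K^\#&=\{v'\mid [v,v']\geqslant0\text{ for all }v\in K\},\\
N(K)&=\{v\in K\mid [v,v]<0\},\\
Z(K)&=\{v\in K\mid v\neq0,\ [v,v]\leqslant0\},\\
W(K)&=\{\eta\in S^{m-1}\mid (z,\eta)\in K\text{ for some }z\text{ with }\|z\|\leqslant1\}.
\end{aligned}$$

Then $K^\#$ is a cone, $K^{\#\#}=K$, and $W(K)$ is compact and semialgebraic. Every $(z,w)\in Z(K)$ has $w\ne0$, and we put $\pi(z,w)=w/\|w\|$.

THEOREM 3.1. *For every cone $K$, the map $\pi:Z(K)\to W(K)$ is a homotopy equivalence.*

*Proof.* For $w$ in the projection of $K$ to $\mathbb R^m$, let $z(w)$ be the point of least norm in $\{z\mid (z,w)\in K\}$. We first check that $z(\cdot)$ is continuous. Write $K=\{(z,w)\mid Mz+M'w\geqslant0\}$. A point $(z,w)\in K$ has $z=z(w)$ if and only if $z=M^T\lambda$ for some $\lambda\geqslant0$ complementary to $Mz+M'w$. So the graph of $z(\cdot)$ is a finite union of cones. The projection to $\mathbb R^m$ is injective on each of them, hence on its linear span. Thus $z(\cdot)$ is linear on each of finitely many closed sets covering its domain, and it is continuous.

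Now $\sigma(\eta)=(z(\eta),\eta)$ maps $W(K)$ continuously into $Z(K)$, and $\pi\sigma$ is the identity. The fibers

$$\pi^{-1}(\eta)=\{(z,t\eta)\in K\mid t>0,\ \|z\|\leqslant t\}$$

are convex. Hence the segments from $v$ to $\sigma\pi(v)$ give a homotopy within $Z(K)$. ∎

THEOREM 3.2. *For every cone $K$, the map $\pi:N(K)\to S^{m-1}\setminus W(K^\#)$ is a homotopy equivalence. Consequently*

$$\tilde H_k(N(K))\cong\tilde H^{m-2-k}(Z(K^\#))\quad\text{for all }k. \tag{3.1}$$

*Proof.* For $\eta\in S^{m-1}$ let

$$K_\eta=\{(z,w)\in K\mid \|z\|<w^T\eta\}.$$

This is a convex subset of $N(K)$. Put $O=\{\eta\mid K_\eta\ne\varnothing\}$. We claim that $O=S^{m-1}\setminus W(K^\#)$.

If $(\zeta,\eta)\in K^\#$ and $\|\zeta\|\leqslant1$, then $w^T\eta\leqslant z^T\zeta\leqslant\|z\|$ on $K$, so $K_\eta$ is empty. If $\eta\notin W(K^\#)$, the compact convex set $\{(\zeta,\eta)\mid\|\zeta\|\leqslant1\}$ misses $K^\#$. Then some functional $[v,\cdot\,]$ is negative on this set and nonnegative on $K^\#$. Here $v=(z,w)\in K^{\#\#}=K$, and maximizing over $\zeta$ gives $\|z\|<w^T\eta$. The claim follows.

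The open sets $\{\eta\mid v\in K_\eta\}$, $v\in N(K)$, cover $O$. Averaging the vectors $v$ with a subordinate partition of unity gives a continuous $g:O\to N(K)$ with $g(\eta)\in K_\eta$.

Every $v\in N(K)$ lies in $K_{\pi(v)}$, so $\pi$ maps $N(K)$ into $O$. The segment from $v$ to $g\pi(v)$ stays in $K_{\pi(v)}$, whence $g\pi$ is homotopic to the identity. If $g(\eta)=(z,w)$, then both $\eta$ and $\pi g(\eta)$ lie in the cap $\{\omega\in S^{m-1}\mid w^T\omega>\|z\|\}$. This cap is contained in $O$ and in an open hemisphere, so shortest arcs give a homotopy from $\pi g$ to the identity.

Finally, (3.1) follows from (2.3) and Theorem 3.1. ∎

The passage from $K$ to $K^\#$ in this proof is a geometric form of the exchange of variables in Toland's duality for differences of convex functions [13].

We turn to matrices. For the rest of the paper $A=A^T\in\mathbb R^{n\times n}$ has $p$ positive and $m$ negative eigenvalues. Write

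$$A=U^TU-V^TV,\qquad U\in\mathbb R^{p\times n},\quad V\in\mathbb R^{m\times n}.$$

The map $Lx=(Ux,Vx)$ is onto, has the same kernel as $A$, and satisfies $[Lx,Lx']=x^TAx'$.

DEFINITION 3.2. We put

$$\begin{aligned}
N(A)&=\{x\in\Delta\mid x^TAx<0\},\qquad Z(A)=\{x\in\Delta\mid x^TAx\leqslant0\},\\
\Lambda(A)&=\{x\geqslant0\mid Ax\geqslant0,\ x^TAx=0\}.
\end{aligned}$$

If $A$ is copositive, then $\Lambda(A)$ consists of all its zeros, by (2.1). In that case $Z(A)=\Lambda(A)\cap\Delta$ is called the *zero set* of $A$.

THEOREM 3.3. *If $A$ is nonsingular, there is a compact semialgebraic $W\subset S^{m-1}$ with $Z(A^{-1})\simeq W$ and $N(A)\simeq S^{m-1}\setminus W$. In particular,*

$$\tilde H_k(N(A))\cong\tilde H^{m-2-k}(Z(A^{-1}))\quad\text{for all }k. \tag{3.2}$$

*Proof.* Take $K=L\mathbb R^n_+$. Then $K^\#=L\{x\mid Ax\geqslant0\}=LA^{-1}\mathbb R^n_+$, and $[LA^{-1}y,LA^{-1}y]=y^TA^{-1}y$. So $N(K)$ and $Z(K^\#)$ are homeomorphic to $N(A)\times(0,\infty)$ and $Z(A^{-1})\times(0,\infty)$. Apply Theorems 3.1–2 with $W=W(K^\#)$. ∎

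REMARK 3.1. The duality extends (2.2) from subspaces to cones. Let $A$ and $A_{II}$ be nonsingular and take $K=L\mathbb R^I$. The form on $K^\#$ is that of the Schur complement of $A_{II}$. If $A_{II}$ and its Schur complement have $m_1$ and $m_2$ negative eigenvalues, then $N(K)\simeq S^{m_1-1}$ and $Z(K^\#)\simeq S^{m_2-1}$, and (3.1) says that $m_1+m_2=m$.

A point $x$ of the pointed cone $\{x\geqslant0\mid Ax\geqslant0\}$ belongs to $\Lambda(A)$ if and only if $x_i(Ax)_i=0$ for all $i$. So $\Lambda(A)$ is a union of faces of this cone. We call the faces contained in it the *faces of* $\Lambda(A)$.

THEOREM 3.4. *If $A$ is nonsingular, then $V$ is injective on $\Lambda(A)$. It therefore carries the faces of $\Lambda(A)$ to a fan in $\mathbb R^m$, preserving dimensions, and $x\mapsto Vx/\|Vx\|$ embeds $\Lambda(A)\cap\Delta$ in $S^{m-1}$.*

*Proof.* For $x,x'\in\Lambda(A)$,

$$\|U(x-x')\|^2-\|V(x-x')\|^2=(x-x')^TA(x-x')=-2x^TAx'\leqslant0 .$$

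Hence $Vx=Vx'$ implies $Lx=Lx'$, and so $x=x'$. ∎

Accordingly we speak of the cells and walls of $\Lambda(A)$. Note that $A$ maps $\Lambda(A)$ onto $\Lambda(A^{-1})$, and faces onto faces.

## 4. CRITERIA FOR A MATRIX AND ITS INVERSE

We can now answer the two questions of the introduction.

THEOREM 4.1. *Let $A$ be nonsingular.*

(i) *$A$ is copositive if and only if $Z(A^{-1})\simeq S^{m-1}$.*

(ii) *$A$ is strictly copositive if and only if $N(A^{-1})\simeq S^{m-1}$.*

*Proof.* *Sufficiency*: In (i) we have $\tilde H^{m-1}(Z(A^{-1}))\neq0$. By (3.2), $\tilde H_{-1}(N(A))\neq0$, so $N(A)$ is empty. In (ii), (3.2) for $A^{-1}$ with $k=m-1$ gives $\tilde H^{-1}(Z(A))\neq0$, so $Z(A)$ is empty.

*Necessity*: If $N(A)$ is empty, the set $W$ of Theorem 3.3 is all of $S^{m-1}$. If $Z(A)$ is empty, so is the set $W$ obtained by applying that theorem to $A^{-1}$. ∎

REMARK 4.1. An arbitrary symmetric $A$ is copositive-plus if and only if $Z(K)=\varnothing$ for $K=L\mathbb R^n_+$. The preimage of $K^\#$ under $L$ is $\{x\mid Ax\geqslant0\}$. The same argument therefore shows that $A$, singular or not, is copositive-plus if and only if $\{x\mid Ax\geqslant0,\ x^TAx<0\}\simeq S^{m-1}$.

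DEFINITION 4.1. A nonsingular symmetric $A$ is *bicopositive* if both $A$ and $A^{-1}$ are copositive.

THEOREM 4.2. *For a nonsingular symmetric $A$ the following are equivalent:*

(i) *$A$ is bicopositive;*

(ii) *$V\Lambda(A)=\mathbb R^m$;*

(iii) *$\Lambda(A)\cap\Delta$ is homeomorphic to $S^{m-1}$;*

(iv) *$\Lambda(A)$ has a cell, and each of its walls lies in two cells.*

*In particular, a nonsingular copositive matrix has a copositive inverse if and only if its zero set is homeomorphic to $S^{m-1}$.*

*Proof.* The equivalence of (ii), (iii), and (iv) follows from Theorem 3.4 and the facts on spheres and fans in Section 2. Let $K=L\mathbb R^n_+$. By Theorem 3.2, (i) holds if and only if $W(K)=W(K^\#)=S^{m-1}$.

Assume (i), and let $\eta\in S^{m-1}$. Since $\eta\in W(K)$, there is an $x\geqslant0$ with $Vx=\eta$ and $\|Ux\|\leqslant1$. Then $x^TAx\leqslant0$, so $x$ is a zero of $A$, and $x\in\Lambda(A)$ by (2.1). This gives (ii).

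Assume (ii). Every $\eta\in S^{m-1}$ is $Vx$ for some $x\in\Lambda(A)$. Then $\|Ux\|=1$ and $Lx\in K\cap K^\#$, so $\eta\in W(K)\cap W(K^\#)$. ∎

By Theorem 3.4, it is enough in (iii) that $\Lambda(A)\cap\Delta$ contain a copy of $S^{m-1}$.

EXAMPLE 4.1. The Horn matrix $H$ is the circulant with first row $(1,-1,1,1,-1)$. Its eigenvalues are $1$ and, twice each, $1\pm\sqrt5$, so $m=2$. With indices modulo 5,

$$H(e_i+e_{i+1})=2e_{i+3}.$$

Hence the closed pentagonal path through the points $\frac12(e_i+e_{i+1})$ lies in $\Lambda(H)$. This proves at once that $H$ and $H^{-1}$ are copositive. The formula also shows that $2H^{-1}$ is the adjacency matrix of a 5-cycle.

The copositive matrix $A$ of [14, Example 4.1] is nonsingular with $m=1$, and its zero set is a single point. So $A^{-1}$ is not copositive, and $N(A^{-1})$ is contractible by Theorem 3.3.

REMARK 4.2. If $A\geqslant0$, its zeros are the vectors $x\geqslant0$ whose support $I$ has $A_{II}=0$. Thus a nonsingular nonnegative symmetric matrix has a copositive inverse if and only if these sets $I$ triangulate $S^{m-1}$. This depends only on $m$ and on the positions of the zero entries.

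Let $A$ be bicopositive. For a cell $F$ of $\Lambda(A)$, let $I(F)$ and $J(F)$ be the supports of $x$ and $Ax$, where $x$ is a relative interior point of $F$. Since $F\subset\mathbb R^{I(F)}$ and $AF\subset\mathbb R^{J(F)}$,

$$I(F)\cap J(F)=\varnothing,\qquad |I(F)|\geqslant m,\qquad |J(F)|\geqslant m. \tag{4.1}$$

We call $F$ a *coordinate cell* if $I=I(F)$ has exactly $m$ elements. Then $F$ spans $\mathbb R^I$, whence $A_{II}=0$. The columns of $A$ indexed by $I$ are therefore nonnegative, and $F=\mathbb R^I_+$.

THEOREM 4.3. *A bicopositive matrix of order $n$ with $m$ negative eigenvalues exists if and only if $n\geqslant2m$. If $n=2m$, every such matrix is equivalent to $Q_m$.*

*Proof.* The matrices $Q_m\oplus\mathrm{Id}$ give sufficiency. Necessity follows from Theorem 4.2(iv) and (4.1).

Let $n=2m$, and let $F$ be a cell. By (4.1), $F$ and $AF$ are coordinate cells of $\Lambda(A)$ and $\Lambda(A^{-1})$. So $A$ maps some $\mathbb R^I_+$ onto $\mathbb R^J_+$, where $J$ is the complement of $I$, and it maps extreme rays to extreme rays. Up to equivalence,

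$$A=\begin{bmatrix}0&\mathrm{Id}\\ \mathrm{Id}&C\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}-C&\mathrm{Id}\\ \mathrm{Id}&0\end{bmatrix}.$$

Both $C$ and $-C$ are copositive, so $C=0$. ∎

THEOREM 4.4. *Let $A$ be nonsingular and $n=2m+1$. Then $A$ is bicopositive if and only if $A$ or $A^{-1}$ is equivalent to one of the matrices*

$$\text{(a)}\ \begin{bmatrix}Q_m&a\\ a^T&1+a^TQ_ma\end{bmatrix},\qquad
\text{(b)}\ \begin{bmatrix}0&1&\beta\\1&1&-1\\ \beta&-1&1\end{bmatrix}\oplus Q_{m-1},\qquad
\text{(c)}\ H\oplus Q_{m-2},$$

*where $a\geqslant0$ and $\beta>0$. Type* (b) *requires $m\geqslant1$, and type* (c) *requires $m\geqslant2$.*

*Proof.* *Sufficiency*: The matrix (a) is nonnegative, and its inverse has the quadratic form

$$y^TQ_my+(s-a^TQ_my)^2,\qquad y\in\mathbb R^{2m},\ s\in\mathbb R. \tag{4.2}$$

The $3\times3$ block in (b) has determinant $-(1+\beta)^2$ and a positive diagonal entry, hence exactly one negative eigenvalue. Its set $\Lambda$ contains $e_1$ and $e_2+e_3$, so Theorem 4.2 applies. For (c), see Example 4.1.

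*Necessity*: The case $m=0$ is trivial, so let $m\geqslant1$. By (4.1), for each cell $F$ at least one of $F$ and $AF$ is a coordinate cell. Passing to $A^{-1}$ if necessary, we assume that $\Lambda(A)$ has a coordinate cell.

*Case 1: All cells are coordinate cells.* Let $\Gamma$ be the graph on $\{i\mid a_{ii}=0\}$ in which $ij$ is an edge when $a_{ij}>0$. Its independent sets are the sets $I$ with $\mathbb R^I_+\subset\Lambda(A)$. Since the cells cover $\Lambda(A)$, every independent set lies in one of size $m$. Every independent set of size $m-1$ lies in exactly two.

Fix an independent set $I$ of size $m$. For each $i\in I$ there is exactly one vertex $i'\notin I$ with no neighbor in $I\setminus\{i\}$, and $i'$ is adjacent to $i$. This accounts for $2m$ vertices. There is at most one more, say $o$, and it has at least two neighbors in $I$.

For distinct $i,j\in I$, consider the vertices that extend $I\setminus\{i,j\}$ to a larger independent set. They are $i,j,i',j'$, together with $o$ if its neighbors in $I$ are just $i$ and $j$. Each of them is nonadjacent to exactly two of the others. So they induce two disjoint edges or a 5-cycle.

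If $o$ had three or more neighbors in $I$, the other $2m$ vertices would therefore induce a perfect matching. Take an independent set of size $m$ containing $o$, and remove $o$. The rest misses an edge of the matching, so it can be extended by either end of that edge or by $o$. Three extensions are impossible. Thus no vertex has three neighbors in an independent set of size $m$.

If $o$ does not exist, $\Gamma$ is a perfect matching on $2m$ vertices. By (2.1) and (2.2), $A$ is equivalent to (a). If $o$ exists, it has exactly two neighbors $i,j$ in $I$, and $i,j,i',j',o$ induce a 5-cycle. The remaining edges are the $kk'$ with $k\neq i,j$, and possibly some $ok'$. An edge $ok'$ would give $o$ three neighbors in $(I\setminus\{k\})\cup\{k'\}$, so there is none. Positive weights on the edges of an odd cycle can be scaled to 1. Hence $A^{-1}$ is equivalent to (c), by Example 4.1.

*Case 2: Some cell is not a coordinate cell.* Then a coordinate cell $F$ shares a wall with a noncoordinate cell $F'$. Being a face of $F$, this wall is $\mathbb R^I_+$ with $|I|=m-1$. Its image under $A$ is a face of the coordinate cell $AF'$, and so equals $\mathbb R^J_+$ with $|J|=m-1$ and $I\cap J=\varnothing$. Let $R$ consist of the three remaining indices. Up to equivalence, with blocks indexed by $I,J,R$,

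$$A=\begin{bmatrix}0&\mathrm{Id}&0\\ \mathrm{Id}&C&G^T\\0&G&M\end{bmatrix}.$$

By (2.2), $\operatorname{In}M=(2,1,0)$. So the copositive matrix $M$ has at most two rays of zeros, by Theorem 3.4.

The cell $F$ gives a zero diagonal entry of $M$, say the first. On $F'$ we have $x_J=0$, and $x_R$ runs through a single ray. This ray is spanned by a zero $v$ of $M$ with exactly two positive entries. If $v_1>0$, the principal submatrix of $M$ on the support of $v$ would vanish by (2.1), giving infinitely many rays of zeros. So after scaling $v=(0,1,1)$. After a further scaling and a possible interchange of the last two indices, $M$ is the $3\times 3$ block in (b), with $\beta\geqslant0$.

Let $t\geqslant0$ and $\xi\in\mathbb R^3$ satisfy $M\xi+Gt\geqslant0$. The vector $x=(-Ct-G^T\xi,\,t,\,\xi)$ has $Ax=(t,\,0,\,M\xi+Gt)\geqslant0$. Since $A^{-1}$ is copositive,

$$x^TAx=\xi^TM\xi-t^TCt\geqslant0 . \tag{4.3}$$

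Take $t=0$ and $\xi\in\{e_1,v\}$. Then $Ax$ is a zero of $A^{-1}$, so $x\geqslant0$ by (2.1), that is, $G^T\xi\leqslant0$. Also $(0,0,\xi)$ is a zero of $A$, so $G^T\xi\geqslant0$. Hence $G^Te_1=G^Tv=0$, and $G=(e_2-e_3)\gamma^T$ for some $\gamma\in\mathbb R^{m-1}$. The quadratic form of $A$ at a point $(y,t,\xi)$ is now

$$2y^Tt+t^T(C-\gamma\gamma^T)t+2\xi_1(\xi_2+\beta\xi_3)+(\xi_2-\xi_3+\gamma^Tt)^2. \tag{4.4}$$

Given $t\geqslant0$, choose $\xi\geqslant0$ with $\xi_1=0$ and $\xi_3-\xi_2=\gamma^Tt$. Then (4.4) with $y=0$ gives $t^TCt\geqslant(\gamma^Tt)^2$. Also $M\xi+Gt\geqslant0$, and (4.3) gives the reverse inequality. Thus $C=\gamma\gamma^T$.

Finally take $\xi=se_1$ with $s$ large. Then $M\xi+Gt=(0,\,s+\gamma^Tt,\,\beta s-\gamma^Tt)$. This is nonnegative if $\beta>0$ or $\gamma^Tt\leqslant0$, and (4.3) then forces $\gamma^Tt=0$. If $\beta>0$, it follows that $\gamma=0$, and $A$ is of type (b). If $\beta=0$, it follows that $\gamma\geqslant0$. Then (4.4) has the form (4.2) with $s=\xi_3$ and $a\geqslant 0$, so $A^{-1}$ is of type (a). ∎

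The graph argument in Case 1 recovers the known list of flag $(m-1)$-spheres with at most $2m+1$ vertices; cf. [10].

Several earlier results are related to these criteria.

- If $A$ is strictly copositive and $A^{-1}$ is copositive, Theorem 4.1(ii) gives $S^{m-1}=\varnothing$, that is, $m=0$. This is the orthant case of the theorem of [4], which is proved there for all closed convex cones.
- If column $i$ of $A^{-1}$ is nonpositive, then $Z(A^{-1})$ is star-shaped about $e_i$. So Theorem 4.1(i) contains [14, Theorem 3.4].
- For $m=1$, the two points of $S^0$ correspond to the two convex programs in Jargalsaikhan's test [7].
- The estimate in Theorem 3.4 and the implication (ii) $\Rightarrow$ (i) of Theorem 4.2 are familiar in another guise in pseudo-Riemannian hyperbolic geometry. There a nonpositive sphere is a Lipschitz graph, and its invisible domain lies on one side of the quadric; see [1, Section 3].

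## 5. ADDITIONAL RESULTS

A copositive matrix is *exceptional* if it is not the sum of an nnd matrix and a nonnegative one. The Horn matrix is the classical example [3].

THEOREM 5.1. *An exceptional bicopositive matrix has $m\geqslant2$, and if $n\leqslant2m+1$, it is equivalent to $H\oplus Q_{m-2}$. In particular, up to equivalence, $H$ is the only exceptional copositive matrix of order $5$ with a copositive inverse.*

*Proof.* If $m=0$, then $A$ is positive definite. If $m=1$, the zero set consists of two points $u,v$. Here $\kappa=u^TAv>0$, since otherwise the segment between them would consist of zeros. The form is indefinite on the span of $u,v$, hence positive definite on its $A$-orthogonal complement. Therefore

$$A-\kappa^{-1}\big(Au(Av)^T+Av(Au)^T\big)$$

is nnd. As $Au,Av\geqslant0$, the matrix $A$ is not exceptional.

It remains to inspect Theorems 4.3–4. The matrix $Q_m$, type (a), and the inverse of type (c) are nonnegative. The inverse of type (a) is not exceptional, by (4.2). Neither type (b) nor its inverse is exceptional, by the case $m=1$. Finally, $n=5$ implies $m\leqslant2$. ∎

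There is no such rigidity for large $n$. To show this we use a construction. A *program* on $\mathbb R^m$, $m\geqslant1$, computes from an input $w$ the numbers $t_1,\dots,t_r$ and the vectors $x^k=(t_1^+,t_1^-,\dots,t_k^+,t_k^-)$ by

$$t_k=w_k\quad(k\leqslant m),\qquad t_k=\ell_k^Tx^{k-1}\quad(m<k\leqslant r),$$

and returns $f(w)=\ell_{r+1}^Tx^r$. The vectors $\ell_k$ are fixed. A program is thus a network of rectified linear units without constant terms. It can form linear combinations, absolute values, and minima, because $t=t^+-t^-$, $|t|=t^++t^-$, and $\min(s,t)=s-(s-t)^+$.

THEOREM 5.2. *For every program on $\mathbb R^m$ there is a nonsingular matrix $A$ of order $2r$ with $m$ negative eigenvalues, the sum of an nnd and a nonnegative matrix, whose zeros are exactly the vectors $x^r(w)$ with $f(w)=0$. Its zero set is homeomorphic to $\{w\in S^{m-1}\mid f(w)=0\}$. If the $\ell_k$ are integral, both summands are rational and can be computed in polynomial time.*

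*Proof.* Choose an integer $c\geqslant1$ with $\|\ell_k\|\leqslant c$ for all $k$, and put

$$\nu_k=(18c^4)^{k-m},\qquad \varepsilon_k=\frac1{2c^2\nu_{k-1}}.$$

We define quadratic forms $q_k$, with matrices $A_k$, in the variables $a_1,b_1,\dots,a_k,b_k$. Let $q_m=2\sum_{k\leqslant m}a_kb_k$. For $k>m$, with $x$ denoting the earlier variables and $t=\ell_k^Tx$, let

$$\begin{aligned}
q_k&=q_{k-1}(x)+\varepsilon_k\big(2a_kb_k+(a_k-b_k-t)^2\big)\\
&=\big(q_{k-1}(x)-\varepsilon_kt^2\big)+\varepsilon_k(a_k-t)^2+\varepsilon_k(b_k+t)^2 .
\end{aligned} \tag{5.1}$$

We show by induction that $\operatorname{In}A_k=(2k-m,m,0)$ and $\|A_k^{-1}\|\leqslant\nu_k$. This is clear for $k=m$. For $k>m$, the matrix $\varepsilon_k\ell_k\ell_k^T$ has norm at most $1/(2\nu_{k-1})$. Subtracting it from $A_{k-1}$ preserves the inertia and leaves an inverse of norm at most $2\nu_{k-1}\leqslant1/\varepsilon_k$. The second line of (5.1) now gives the inertia of $A_k$. The substitution $(x,a_k,b_k)\mapsto(x,a_k-t,b_k+t)$ has an inverse of norm at most $3c$, so $\|A_k^{-1}\|\leqslant9c^2/\varepsilon_k=\nu_k$.

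Put $A=A_r+\varepsilon_{r+1}\ell_{r+1}\ell_{r+1}^T$. By the same perturbation bound, $\operatorname{In}A=\operatorname{In}A_r$. By the first line of (5.1), the form of $A$ is a positive combination of squares and of the products $a_kb_k$. At a nonnegative point all these terms vanish if and only if the point is $x^r(w)$, with $w_k=a_k-b_k$ for $k\leqslant m$, and $f(w)=0$. So $w/\|w\|$ defines a continuous bijection of the compact zero set onto $\{w\in S^{m-1}\mid f(w)=0\}$. For integral data, $c$ and all the $\varepsilon_k$ can be taken of polynomial binary length. ∎

THEOREM 5.3. *Let $m\geqslant1$. A space is homeomorphic to the zero set of a nonsingular copositive matrix with $m$ negative eigenvalues if and only if it is homeomorphic to $X\cap S^{m-1}$ for a finite union $X$ of polyhedral cones in $\mathbb R^m$.*

*Proof.* Necessity is contained in Theorem 3.4. For sufficiency we may assume $0\in X$ and write $X=\bigcup_i\{w\mid c_{ij}^Tw\geqslant0\text{ for all }j\}$. The function $f(w)=\min_i\sum_j(c_{ij}^Tw)^-$ is computed by a program and vanishes exactly on $X$. Apply Theorem 5.2. ∎

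For example, a finite graph is homeomorphic to the zero set of a nonsingular copositive matrix with three negative eigenvalues if and only if it is planar.

Chen and Xia [2, Corollary 3] proved that copositivity of a rational matrix is decidable in polynomial time for $m\leqslant1$ and co-NP-complete for $m=2$. The hardness persists when the inverse comes with a certificate of its own copositivity.

THEOREM 5.4. *It is co-NP-complete to decide whether a nonsingular rational symmetric matrix $A$ has a copositive inverse, even if $A$ has exactly two negative eigenvalues and is given as the sum of an nnd and a nonnegative matrix.*

*Proof.* The inverse is computable in polynomial time, and copositivity is in co-NP [9]. For hardness, take a Boolean formula in conjunctive normal form with $d$ variables. For $w\in\mathbb R^2$ put

$$s_1=w_2,\qquad s_{j+1}=2|s_j|-w_1^+\quad(1\leqslant j<d).$$

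Every pattern of $d$ strict signs is taken by $(s_1,\dots,s_d)$. Indeed, let $w_1=1$ and $s_d=\pm\frac12$, and go backward by $s_j=\pm\frac12(s_{j+1}+1)$. All these numbers are nonzero and lie in $(-1,1)$.

For each clause, add up $s_j^+$ over its unnegated variables and $s_j^-$ over its negated ones. Let $f(w)\geqslant0$ be the least of these sums. Then $f$ is positive somewhere if and only if the formula is satisfiable. Moreover, $f$ is computed by an integral program of polynomial size.

Let $A$ be the matrix of Theorem 5.2. By Theorem 4.2, $A^{-1}$ is copositive if and only if $f$ vanishes on all of $S^1$, that is, if and only if the formula is unsatisfiable. ∎

The iterated tent map and the encoding of clauses in this proof are standard devices for networks of rectified linear units; cf. [11] and [12].
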